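# Dual Optimistic Ascent and the Augmented Lagrangian Method Are Two Maps in Opposite Order

Claude

*Autonomous unpublished manuscript*

## Abstract

Optimistic ascent (PI control) on the Lagrange multipliers and the Augmented Lagrangian method are two ways to stabilize first-order constrained optimization. Ramirez and Lacoste-Julien showed that they are equivalent. For inequality constraints, their proof computes the Jacobians of both methods and compares the characteristic polynomials. We give a proof that computes neither. Near a strictly complementary KKT point, dual optimistic ascent is a composition $P\circ Q$ of two explicit maps. The Augmented Lagrangian method is $Q\circ P$, together with a geometric decay of the inactive multipliers. The equivalence follows in a few lines. The argument also covers the case of spectral radius one, and it corrects the spectral-radius formula when every constraint is active. We also prove the characterization of the stable points from first principles.

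## 1 Introduction

Constraints on machine learning models are commonly imposed by gradient descent–ascent on a Lagrangian. This iteration can oscillate, and it can be unstable at a local solution. There are two standard remedies. One adds a quadratic penalty to the Lagrangian (Hestenes, 1969; Powell, 1969; Rockafellar, 1973). The other adds an optimistic term to the multiplier update (Stooke et al., 2020; Sohrabi et al., 2024).

Ramirez and Lacoste-Julien (2026), henceforth RLJ, showed that the two remedies are equivalent when the optimism coefficient equals the penalty coefficient. Their result has two parts: ① under equality constraints, the primal iterates coincide; and ② under general constraints, the same strictly complementary KKT points are locally stable, and the two spectral radii are related by an explicit formula. Part ① is a substitution. Part ② rests on four lemmas of block-matrix computation.

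This paper derives both parts from one identity: the two methods apply the same two maps in opposite order. Reversing a composition preserves local convergence and the nonzero eigenvalues of the Jacobian. This proves the equivalence for equality, inequality and mixed constraints (Theorems 1 and 2), with no Hessian, determinant or Jacobian entry to compute.

In §4, we use the identity to reprove RLJ's characterization of the stable points (Theorem 3). We also show that the primal iterates coincide near a stable point even under inequality constraints (Corollary 1). Our three theorems carry the same numbers as their counterparts in RLJ.

**Scope.** We use RLJ's algorithms and hypotheses, and our proofs invoke none of their results. The equivalence needs no convexity, constraint qualification or second-order condition. We correct one point: their spectral-radius formula holds whenever some constraint is inactive, but it can fail when none is (§4.3). Theorem 2 gives the formula in both cases.

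## 2 Background

### 2.1 Constrained Optimization

For twice-differentiable $f:\mathbb R^d\to\mathbb R$, $g:\mathbb R^d\to\mathbb R^m$ and $h:\mathbb R^d\to\mathbb R^n$, consider

$$
\min_x f(x)\quad\text{subject to}\quad g(x)\le 0,\quad h(x)=0 .
$$

We stack the constraints as $\phi=(g,h)$ and the multipliers as $y=(\lambda,\mu)$, so that the Lagrangian is $\mathcal L(x,y)=f(x)+y^\top\phi(x)$. The primal and dual step-sizes are $\alpha>0$ and $\eta>0$. Both algorithms are built from the primal step and the dual projection,

$$
S(x,y)=x-\alpha\nabla_x\mathcal L(x,y),\qquad \Pi(\lambda,\mu)=([\lambda]_+,\mu).
$$

**Definitions.** A pair $(x^*,y^*)$ is a *KKT point* if $x^*$ is feasible, $\nabla_x\mathcal L(x^*,y^*)=0$, $\lambda^*\ge0$, and $\lambda_i^*g_i(x^*)=0$ for all $i$. The *active* constraints are those that vanish at $x^*$, including all equalities. The point is *strictly complementary* if $\lambda_i^*>0$ for every active inequality.

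### 2.2 Dual Optimistic Ascent

Dual optimistic ascent with coefficient $\omega>0$ stores the previous primal iterate $x^-$, initially equal to $x$. It updates the multipliers first. Its update map is $T_{\rm OG}(x,x^-,y)=(x^+,x,y^+)$, where

$$
y^+=\Pi\big(y+\eta\,\phi(x)+\omega\,[\phi(x)-\phi(x^-)]\big),\qquad x^+=S(x,y^+). \tag{OG}
$$

### 2.3 The Augmented Lagrangian Method

Fix a penalty coefficient $c\ge\eta$, and put $\theta=1-\eta/c\in[0,1)$. Primal-first gradient descent–ascent on the Augmented Lagrangian is the map $T_{\rm AL}(x,y)=(x^+,y^+)$, where

$$
x^+=S\big(x,\Pi(y+c\,\phi(x))\big),\qquad y^+=\theta y+(1-\theta)\,\Pi\big(y+c\,\phi(x^+)\big). \tag{AL}
$$

On the equality coordinates, the second formula reads $\mu^+=\mu+\eta h(x^+)$. RLJ call these two algorithms (Lag-GD-OA) and (AL-GDA).

**Existing proofs.** For equalities, RLJ identify the optimistic multiplier with $\mu+c\,h(x)$. Our map $P$ is built on this substitution. For inequalities, they separate active from inactive constraints, as is classical (Bertsekas, 1982) and as we do too. They then derive the Hessian of the Augmented Lagrangian, both Jacobians and both characteristic polynomials (their Appendices B.2 and D.2). Theirs is the only earlier proof of the inequality case that we know.

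**Related equivalences.** Zhao (2026) extends the equality case to matrix-valued coefficients. In continuous time, Centorrino et al. (2026a) treat equalities by an invertible change of variables. Centorrino et al. (2026b) add inequalities, using an anti-windup controller that differs from the projected update in (OG). Liu and Hu (2026, Appendix B.6) match the active linearizations of two continuous-time multiplier dynamics. The idea of relating algorithms by cyclically permuting their steps is also known: Zhao, Lessard and Udell (2021) develop it as *shift equivalence*. Our contribution is to find such a factorization for (OG) and (AL) and to use it in place of the spectral computation.

## 3 The Two Methods Are Two Maps in Opposite Order

Set $\omega=c$. Split the constraint indices into the active set $\mathcal A$ and the inactive set $\mathcal I$ of the KKT point under study. For an equality-constrained problem, no reference point is needed and $\mathcal I=\emptyset$. Write $y=(y_{\mathcal A},y_{\mathcal I})$ and $a=\phi_{\mathcal A}$, and define

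$$
\begin{aligned}
Q(x,x^-,y)&=\big(x,\ y_{\mathcal A}+\eta\,a(x)-c\,a(x^-)\big),\\
P(x,z)&=\big(S(x,p),\ x,\ p\big),\qquad\text{where } p=\big(z+c\,a(x),\,0\big).
\end{aligned}\tag{1}
$$

The map $P$ adds $c\,a(x)$ to the multiplier and stores $x$ as the previous iterate. If $Q$ is applied next, it subtracts that same term. Hence

$$
(Q\circ P)(x,z)=\big(x^+,\ z+\eta\,a(x^+)\big),\qquad x^+=S\big(x,(z+c\,a(x),0)\big). \tag{2}
$$

This cancellation is the only algebra that the equivalence requires.

### 3.1 Equality Constraints

Without inequalities, $T_{\rm OG}=P\circ Q$ and $T_{\rm AL}=Q\circ P$ everywhere.

**Theorem 1 (Matching iterates).** *Let $m=0$ and $\omega=c$. Start (AL) at $(x_0,\mu_0)$ and (OG) at $(x_0,\ \mu_0+(c-\eta)h(x_0))$. Then the two methods generate the same primal iterates. This remains true if both use the same first-order optimizer in place of $S$.*

*Proof.* See Appendix A.1.

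### 3.2 General Constraints

With inequalities, we compare the methods near their fixed points. We identify a pair $(x^*,y^*)$ with the state $(x^*,x^*,y^*)$ of (OG).

**Proposition 1 (Fixed points).** *The fixed points of either method are exactly the KKT points.*

*Proof.* See Appendix A.2.

**Definition 1 (Local stability and convergence).** A fixed point of a map is a *locally stable stationary point* (LSSP) if the Jacobian there has spectral radius $\rho<1$. The map *converges locally* to the point if, for every neighborhood $U$ of it, all orbits starting close enough stay in $U$ and tend to it.

RLJ use the first notion as their criterion for local convergence. It implies the second, with a linear rate (Ortega and Rheinboldt, 1970, §10.1), but the second can also hold when $\rho=1$. We prove the equivalence for both. Let $J_{\rm AL}$ and $J_{\rm OG}$ denote the Jacobians of the two update maps at the fixed point.

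**Theorem 2 (Local equivalence).** *Let $(x^*,y^*)$ be a strictly complementary KKT point, and let $\omega=c$. Near this point,*

$$
T_{\rm OG}=P\circ Q,\qquad T_{\rm AL}(x,y_{\mathcal A},y_{\mathcal I})=\big((Q\circ P)(x,y_{\mathcal A}),\ \theta\,y_{\mathcal I}\big). \tag{3}
$$

*Consequently,*

$$
\rho(J_{\rm AL})=
\begin{cases}
\max\{\rho(J_{\rm OG}),\ 1-\eta/c\}&\text{if }\mathcal I\neq\emptyset,\\
\rho(J_{\rm OG})&\text{if }\mathcal I=\emptyset.
\end{cases}\tag{4}
$$

*The point is an LSSP of (AL) if and only if it is an LSSP of (OG). Likewise, (AL) converges locally to it if and only if (OG) does.*

*Proof.* See Appendix A.2.

Since mixed constraints are allowed, this covers both Theorem 2 and Corollary 1 of RLJ.

## 4 Implications and Discussion

The factorization reduces local questions about either method to the smooth map (2). We use it to identify the stable points (§4.1) and to compare trajectories (§4.2), and then discuss its limits (§4.3).

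### 4.1 Characterizing the Stable Points

At a strictly complementary KKT point, put

$$
A=\nabla_x^2\mathcal L(x^*,y^*),\qquad B=\nabla a(x^*),\qquad H=A+\omega B^\top B .
$$

The rows of $B$ are the gradients of the active constraints. The *linear independence constraint qualification* (LICQ) says that these rows are independent. The *second-order sufficient condition* (SOSC) says that $u^\top Au>0$ for every nonzero $u\in\ker B$. In RLJ's Theorem 3, a strict local constrained minimizer means a point satisfying SOSC.

**Theorem 3 (Stable points).** *Let $(x^*,y^*)$ be a strictly complementary KKT point.*

1. *If it is an LSSP of (OG) for some $\alpha,\eta,\omega>0$, then LICQ and SOSC hold.*
2. *If LICQ and SOSC hold, there is $\bar\omega>0$ such that it is an LSSP of (OG) whenever $\omega\ge\bar\omega$ and $\alpha\,(2H+\eta B^\top B)\prec4I$.*

*In particular, under LICQ, SOSC holds if and only if, for every large enough $\omega$, sufficiently small step-sizes make the point an LSSP.*

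*Proof.* See Appendix A.3.

By Theorem 2, the same characterization holds for (AL).

### 4.2 Matching Iterates under Inequality Constraints

**Corollary 1 (Local matching of iterates).** *In the setting of Theorem 2, suppose that either method converges locally. Let $(x_0,y_0)$ be close enough to $(x^*,y^*)$. Then (AL) started at $(x_0,y_0)$ and (OG) started at $\big(x_0,\ y_0+(c-\eta)(a(x_0),0)\big)$ have the same primal iterates for all time.*

*Proof.* By Theorem 2, both orbits stay where (3) holds. The map $Q$ sends the initial state of (OG) to $(x_0,y_{0,\mathcal A})$. It also preserves $x$ and satisfies $Q\circ(P\circ Q)^t=(Q\circ P)^t\circ Q$. ∎

### 4.3 Limits of the Equivalence

**All constraints active.** RLJ state the first line of (4) without requiring $\mathcal I\ne\emptyset$. To see that the second line is needed, minimize $-x-x^2/2$ subject to $x\le0$, with $\alpha=\eta=1$ and $c=2$. Near the strictly complementary KKT point $(x^*,\lambda^*)=(0,1)$,

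$$
T_{\rm AL}(x,\lambda)=(1-\lambda,\ 1).
$$

Thus $\rho(J_{\rm AL})=0$, although $1-\eta/c=1/2$. The correction does not affect RLJ's conclusion that the stable points agree.

**Locality.** Identity (3) holds while the projections zero out exactly the coordinates in $\mathcal I$. Like RLJ, we make no claim of global equivalence under inequality constraints, or of equal stability without strict complementarity.

## 5 Conclusion

On the active constraints, dual optimistic ascent and the Augmented Lagrangian method run the same cycle of two maps and record their state at different places in it. This explains their common iterates, eigenvalues and stable points. Locally, they differ only on the inactive multipliers, which the first method sets to zero and the second multiplies by $1-\eta/c$.

# Appendix

## A Proofs

### A.1 Equivalence for Equality Constraints

**Proof of Theorem 1.** Here $\Pi$ is the identity, so (1) and (2) give $T_{\rm OG}=P\circ Q$ and $T_{\rm AL}=Q\circ P$. Hence $Q\circ T_{\rm OG}=T_{\rm AL}\circ Q$, and $Q$ sends orbits of (OG) to orbits of (AL). It preserves $x$, and

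$$
Q\big(x_0,\ x_0,\ \mu_0+(c-\eta)h(x_0)\big)=(x_0,\mu_0).
$$

The form of $S$ was not used. It may therefore depend on the iteration number and on an internal state, such as Adam's moment estimates, which $Q$ passes on unchanged. ∎

### A.2 Equivalence for General Constraints

**Proof of Proposition 1.** When $x^+=x^-=x$, the condition $y^+=y$ reads $y=\Pi(y+\kappa\phi(x))$, with $\kappa=\eta$ for (OG) and $\kappa=c$ for (AL). This says that $h(x)=0$ and $\max\{-\lambda_i,\kappa g_i(x)\}=0$ for all $i$. Equivalently, $x$ is feasible, $\lambda\ge0$, and $\lambda_ig_i(x)=0$ for all $i$. Under these conditions both primal updates are $S(x,y)$, which equals $x$ exactly when $\nabla_x\mathcal L(x,y)=0$. ∎

**Proof of Theorem 2.**

*Factorization.* At the fixed point, every argument of $\Pi$ in (OG) and (AL) equals $y^*+\kappa\phi(x^*)$, with $\kappa\in\{\eta,c\}$. By strict complementarity, this vector is positive on the active inequalities and negative on $\mathcal I$. By continuity these signs persist for nearby states, where each projection therefore acts as $v\mapsto(v_{\mathcal A},0)$. With this replacement, (OG) is $P\circ Q$ by (1). Likewise, (AL) is the map (2) on $(x,y_{\mathcal A})$, together with $y_{\mathcal I}^+=\theta y_{\mathcal I}$. This proves (3).

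*Spectral radii.* The differentiable maps $P$ and $Q$ exchange the points $r^*=(x^*,y^*_{\mathcal A})$ and $s^*=(x^*,x^*,y^*)$. Let $J_P$ and $J_Q$ be their Jacobians at these points. The chain rule gives

$$
J_{\rm OG}=J_PJ_Q,\qquad J_{\rm AL}=\operatorname{diag}\big(J_QJ_P,\ \theta I_{|\mathcal I|}\big).
$$

The two products have the same nonzero eigenvalues. Indeed, if $J_PJ_Qw=\sigma w\ne0$, then $J_Qw\neq0$ and $J_QJ_P(J_Qw)=\sigma J_Qw$, and the converse is symmetric. This proves (4). Since $0\le\theta<1$, the two LSSP conditions agree.

*Local convergence.* This property depends only on the map near the fixed point, and the decoupled contraction $y_{\mathcal I}\mapsto\theta y_{\mathcal I}$ does not affect it. So it suffices to compare $Q\circ P$ with $P\circ Q$. Suppose that $Q\circ P$ converges locally to $r^*$, and let $U$ be a neighborhood of $s^*$. Choose a neighborhood $V$ of $r^*$ whose orbits stay in $P^{-1}(U)$ and tend to $r^*$. Since

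$$
(P\circ Q)^{t+1}=P\circ(Q\circ P)^t\circ Q,
$$

orbits of $P\circ Q$ starting in $U\cap Q^{-1}(V)$ stay in $U$ and tend to $s^*$. Exchanging $P$ and $Q$ gives the converse. ∎

### A.3 Characterization of the Stable Points

The proof of part 2 uses two standard devices, both written out below. One is the Finsler–Debreu compactness argument (Debreu, 1952). The other reduces a saddle-point eigenvalue problem to a scalar quadratic (Benzi and Simoncini, 2006; Bai and Wang, 2008), as RLJ also do when they study oscillations.

**Proof of Theorem 3.** Define $P$ and $Q$ with $c=\omega$. The local identity $T_{\rm OG}=P\circ Q$ did not use $\eta\le c$, so $\rho(J_{\rm OG})=\rho(J_QJ_P)$ for all $\alpha,\eta,\omega>0$. Differentiating (2) shows that $J_QJ_P$ sends $(u,v)$ to $(u^+,\,v+\eta Bu^+)$, where $u^+=u-\alpha(Hu+B^\top v)$. Its eigenvalue equations are therefore

$$
(\sigma-1)u=-\alpha(Hu+B^\top v),\qquad(\sigma-1)v=\eta\sigma Bu .
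$$

Thus $1$ is an eigenvalue exactly when the real system

$$
Bu=0,\qquad Au+B^\top v=0 \tag{5}
$$

has a nonzero solution. Eliminating $v$ shows that $\sigma\ne1$ is an eigenvalue exactly when

$$
M(\sigma)=(\sigma-1)^2I+\alpha(\sigma-1)H+\alpha\eta\sigma B^\top B
$$

is singular.

*Part 1.* Suppose that $\rho(J_{\rm OG})<1$. Then (5) has only the zero solution, and taking $u=0$ gives LICQ.

The real symmetric matrix $M(1+s)$ is nonsingular for all $s>0$ and positive definite for large $s$. By continuity of its smallest eigenvalue, it is positive definite for all $s>0$. For nonzero $u\in\ker B$, this gives $s\|u\|^2+\alpha\,u^\top Au>0$. Letting $s\downarrow0$ yields $u^\top Au\ge0$.

If equality held for some such $u$, then $u$ would minimize this quadratic form on $\ker B$. Hence $Au\in(\ker B)^\perp=\operatorname{range}B^\top$, which gives a nonzero solution of (5). This contradiction proves SOSC.

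*Part 2.* Suppose that LICQ and SOSC hold. Then $A+kB^\top B\succ0$ for some integer $k\ge1$. Otherwise, there would be unit vectors $u_k$ with $u_k^\top Au_k+k\|Bu_k\|^2\le0$. Any limit point $u$ would satisfy $Bu=0$ and $u^\top Au\le0$, contrary to SOSC. Take $\bar\omega$ to be such a $k$, so that $H\succ0$ for all $\omega\ge\bar\omega$.

A solution of (5) has $u^\top Au=0$. So $u=0$ by SOSC, and then $v=0$ by LICQ. Every eigenvalue $\sigma$ therefore differs from $1$, and $M(\sigma)u=0$ for some complex unit vector $u$. Multiplying by $\bar u^\top$ gives

$$
(\sigma-1)^2+\beta(\sigma-1)+\gamma\sigma=0,\qquad \beta=\alpha\,\bar u^\top Hu>0,\quad\gamma=\alpha\eta\|Bu\|^2\ge0. \tag{6}
$$

The step-size condition gives $2\beta+\gamma<4$.

If $\sigma$ is not real, the roots of this real quadratic are $\sigma$ and $\bar\sigma$, so $|\sigma|^2=1-\beta<1$. A real $\sigma>1$ is impossible, because the left side of (6) would be positive. A real $\sigma\le-1$ is also impossible, because dividing (6) by $(\sigma-1)^2$ would give

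$$
1=\frac{\beta}{1+|\sigma|}+\frac{\gamma\,|\sigma|}{(1+|\sigma|)^2}\le\frac\beta2+\frac\gamma4<1 .
$$

Hence every eigenvalue satisfies $|\sigma|<1$. ∎
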